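# Worst-Case Error of Bernstein Copula Calibration in Multiple Testing: A Sharp Factor of Two and a Critical Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local significance level of a multiple test can be read off the diagonal of an estimated copula. Neumann et al. (2016) proposed the Bernstein copula estimator for this purpose and justified it for a fixed copula in a fixed dimension. We ask how large the family-wise error rate (FWER) can be over all copulae. We consider $m$ equally weighted hypotheses, a nominal level $\alpha<1/2$, and a calibration sample of size $n$ which has continuous margins, is independent of the test statistics, and shares their copula. If the polynomial degree is $n$ and the local level is lowered by $(\log 2)/n$, the FWER is at most $2\alpha+n^{-1/2}$ for every copula and every $m$. Neither the factor $2$ nor the constant $\log 2$ can be reduced. Without the correction, the worst-case FWER tends to $2\alpha$ when $\sqrt n\ll m\ll n$. In this range the degree $n$ is critical. For degree $\kappa n$ with $0<\kappa\le1$ the limit is still $2\alpha$, and it becomes $\alpha/\Phi(c)$ if the local level is lowered by $c$ standard errors. For $\kappa>1$ the worst case lies asymptotically between $\Phi(\Phi^{-1}(\alpha)/\sqrt\kappa)$ and twice this number. Without smoothing it is asymptotically at least $1/2$.

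**Keywords:** Distribution-free bound, empirical beta copula, family-wise error rate, high dimension, ranks, simultaneous test procedure

## 1 Introduction

The copula of the test statistics determines how much a simultaneous test has to be corrected for multiplicity. In particular, the family-wise error rate (FWER) of a test with equal local levels is governed by the diagonal of this copula [3]. An unknown copula has to be estimated. The effect of parametric estimation on the FWER was studied in [15]. Neumann, Bodnar, Pfeifer and Dickhaus [9] replaced the parametric model by the Bernstein estimator of [12], and obtained consistency and asymptotic normality of the realized FWER.

These results keep the copula and the number $m$ of hypotheses fixed while the sample size $n$ grows. Control of the FWER, however, is defined by a supremum over copulae, and $m$ need not be small: the application in [9] has $m=19$ and $n=20$. The choice of the polynomial degree $K$ is also unsettled. The central limit theorem in [9] requires $K/n\to\infty$, whereas the simulations there use $K=n$. We therefore ask for the largest FWER that the method can have, as a function of $n$, $m$ and $K$.

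The theory known to us does not answer this question. Limit theorems for Bernstein estimators [6, 13] concern smooth copulae in a fixed dimension. In that setting the choice $K=n$, which gives the empirical beta copula of [13], has the same limit as the unsmoothed empirical copula. The non-asymptotic approximation bounds in [13, Proposition 2.8 and Lemma 3.2] grow linearly in $m$, and for $K=n$ they are void once $m\gg\sqrt n$. Bücher and Pakzad [2] allow a rapidly growing dimension, but treat smooth margins of bounded dimension, while the diagonal involves all coordinates. Empirical copulae and ranks are also used in conformal prediction [8, 16, 17]. There the critical values are order statistics of calibration data, and the test point has to share their marginal distributions. In our problem only the copula is shared, and only the ranks of the calibration data are used.

In this paper we bound the worst case without any assumption on the copula, and determine its limit in several regimes. Section 2 specifies the setting: equal local levels and an independent calibration sample. Section 3 treats $K=n$. After a correction of the local level by $(\log2)/n$, we obtain the dimension-free bound $2\alpha+n^{-1/2}$, and we show that the constants $2$ and $\log 2$ are sharp. Section 4 treats general degrees in the range $\sqrt{\min(n,K)}\ll m\ll\min(n,K)$. There, the limiting worst case is bounded by a constant multiple of $\alpha$ if and only if $\lim K/n\le1$. Section 5 contains a discussion, and auxiliary results are proved in Section 6.

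A factor of two is familiar from averages of $p$-values [11], posterior predictive $p$-values [7], and the jackknife+ [1]. From [1] we borrow the idea of comparing observations in pairs. Here the comparison takes place between the ranks of two points in two independent samples. It is possible because smoothing of degree $n$ reproduces the binomial sampling distribution of a rank.

## 2 Bernstein calibration and its worst case

Let $n\ge2$, and let $\mathbf X_1,\dots,\mathbf X_n$ be i.i.d. random vectors in $\mathbb R^m$ with continuous marginal distribution functions $F_1,\dots,F_m$ and copula $C$. Put
$$P_{i,j}:=1-F_j(X_{i,j}),\qquad R_{i,j}:=\#\{1\le k\le n: P_{k,j}\le P_{i,j}\}.$$
The ranks $R_{i,j}$ are observable, and almost surely there are no ties within a coordinate. Let $\mathbf P_0$ be a further independent copy of $\mathbf P_1=(P_{1,1},\dots,P_{1,m})$. The minima $Y_i:=\min_jP_{i,j}$ have the distribution function
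$$D(t):=1-C(1-t,\dots,1-t).$$
This function is Lipschitz with constant $m$, and $t\le D(t)\le mt$.

The empirical copula used in [9] can be written as $\hat C_n(\mathbf 1-\mathbf s)=n^{-1}\sum_i\prod_j\mathbb 1\{R_{i,j}/n>s_j\}$. Let $\hat B_{n,K}$ be its Bernstein polynomial of degree $K$ in each coordinate. Then
$$\hat D(t):=1-\hat B_{n,K}(1-t,\dots,1-t)=\frac1n\sum_{i=1}^n\mathbb P^*\Big[\frac{R_{i,j}}n\le\frac{S_j}K\text{ for some }j\Big].\tag{1}$$
Here $S_1,\dots,S_m$ are i.i.d. $\mathrm{Bin}(K,t)$ variables independent of the data, and $\mathbb P^*$ refers to these variables only. We include the unsmoothed estimator as the case $K=\infty$, with $S_j/K:=t$.

Throughout, $\alpha\in(0,1/2)$ is fixed. The calibrated local level is
$$\hat t:=\sup\{t\in[0,1]:\hat D(t)\le\alpha\}.$$
The function $\hat D$ is non-decreasing, and keeping only $j=1$ in (1) gives $\hat D(t)\ge t-1/n$. Hence
$$\hat t>x\ \Rightarrow\ \hat D(x)\le\alpha,\qquad \hat D(x)\le\alpha\ \Rightarrow\ \hat t\ge x,\qquad \hat t\le\alpha+1/n.\tag{2}$$

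For a local level $\tau$ computed from the ranks, $D(\tau)$ is the realized FWER in the sense of [9]. We study its largest possible mean,
$$W(\tau):=\sup_C\mathbb E[D(\tau)]=\sup_C\mathbb P[Y_0<\tau],$$
where $C$ ranges over all $m$-variate copulae.

This quantity has a direct testing interpretation. Suppose that the $p$-values $p_1,\dots,p_m$ are independent of the calibration sample, and that those of the true null hypotheses are jointly distributed like the corresponding coordinates of $\mathbf P_0$. Then the test which rejects when $p_j<\tau$ has FWER at most $\mathbb E[D(\tau)]$, with equality under the global hypothesis. Equality of the two copulae is also implied by Assumption 3.2(c) of [9], as one sees by setting all but one argument equal to $1$. If the test statistics are computed from the calibration sample itself, our results concern only the mean of the realized FWER.

All our upper bounds start from the same observation. Let $J_i$ be the first index at which $\mathbf P_i$ attains its minimum, and put $N_i:=R_{i,J_i}-1$ for $1\le i\le n$. Given $\mathbf P_i$, the variable $N_i$ is $\mathrm{Bin}(n-1,Y_i)$. Keeping only $j=J_i$ in (1), we get
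$$\hat D(t)\ge\frac1n\sum_{i=1}^n\mathbb P^*\Big[\frac{N_i+1}n\le\frac{S_1}K\Big].\tag{3}$$

## 3 Finite-sample behavior for degree $n$

In this section $K=n$. For $\delta\ge0$ define
$$\tau_\delta:=(\hat t-\delta/n)_+,\qquad \rho(\delta):=\min\{1/2,\,1-e^{-\delta}\}.$$

**Theorem 3.1 (Dimension-free bound).** *Let $K=n$. For all $n\ge2$, $m\ge1$ and $\delta>0$,*
$$W(\tau_\delta)\le\frac{\alpha}{\rho(\delta)}+\frac{1-\alpha/\rho(\delta)}{\sqrt n+1}.$$
*In particular,*
$$W(\tau_{\log2})\le2\alpha+\frac{1-2\alpha}{\sqrt n+1}.$$

*Proof.* Fix $C$, and write $\rho=\rho(\delta)$, $A:=\{Y_0<\tau_\delta\}$ and $\pi:=\mathbb P[A]$. We may assume that $\pi>0$. On $A$ we have $Y_0+\delta/n<\hat t$, so $\hat D(Y_0+\delta/n)\le\alpha$. Since $\tau_\delta$ is symmetric in $\mathbf P_1,\dots,\mathbf P_n$, inequality (3) yields
$$\alpha\pi\ge\mathbb E\big[\mathbb 1_A\,\hat D(Y_0+\delta/n)\big]\ge\mathbb E\big[\mathbb 1_A\,\mathbb P^*[S>N_1]\big],\tag{4}$$
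where $S$ is $\mathrm{Bin}(n,Y_0+\delta/n)$ under $\mathbb P^*$.

Take further independent copies $\mathbf P_2',\dots,\mathbf P_n'$. Let $\tau_\delta'$ be the local level computed from the sample $(\mathbf P_0,\mathbf P_2',\dots,\mathbf P_n')$, and put
$$A':=\{Y_1<\tau_\delta'\},\qquad N':=\#\{2\le k\le n:P'_{k,J_0}\le Y_0\}.$$
Given $\mathbf P_0,\dots,\mathbf P_n$, the variable $N'$ is $\mathrm{Bin}(n-1,Y_0)$. Thus (4) and Lemma 6.1 give
$$\alpha\pi\ge\mathbb E\Big[\mathbb 1_{A}\big(\mathbb 1\{N'>N_1\}+\rho\,\mathbb 1\{N'=N_1\}\big)\Big].\tag{5}$$

Now interchange $(\mathbf P_1,\mathbf P_2,\dots,\mathbf P_n)$ and $(\mathbf P_0,\mathbf P'_2,\dots,\mathbf P'_n)$. This preserves the joint distribution and interchanges $(A,N_1)$ with $(A',N')$. Add the resulting inequality to (5), and restrict both expectations to $A\cap A'$. Since $2\rho\le1$,
$$2\alpha\pi\ge\mathbb E\Big[\mathbb 1_{A\cap A'}\big(\mathbb 1\{N'\ne N_1\}+2\rho\,\mathbb 1\{N'=N_1\}\big)\Big]\ge2\rho\,\mathbb P[A\cap A'].$$
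By Lemma 6.2, $\mathbb P[A\cap A']\ge\pi^2-\pi(1-\pi)/\sqrt n$. Dividing by $2\rho\pi$, we obtain
$$\pi-\frac{1-\pi}{\sqrt n}\le\frac\alpha\rho,\tag{6}$$
which rearranges to the assertion. □

The Lipschitz property of $D$ transfers the bound to the uncorrected test.

**Corollary 3.2.** *Let $K=n$. For all $n\ge2$ and $m\ge1$,*
$$W(\hat t)\le2\alpha+\min\Big\{\frac{m\log2}{n},\ 2\sqrt{\frac{\alpha m}n}\Big\}+\frac1{\sqrt n}.$$

*Proof.* Since $D(\hat t)\le D(\tau_\delta)+m\delta/n$, we have $W(\hat t)\le\alpha/\rho(\delta)+m\delta/n+n^{-1/2}$. For the first bound take $\delta=\log2$. For the second take $\delta=\sqrt{\alpha n/m}$ and use $1/\rho(\delta)\le2+1/\delta$. □

The next theorem gives the corresponding lower bounds.

**Theorem 3.3 (Sharpness).** *Let $K=n\to\infty$, and assume that $m/\sqrt n\to\infty$, $\log m=o(n)$ and $m/n\to\gamma\in[0,\infty]$. Fix $\delta\ge0$.*

*a) We have $\liminf W(\tau_\delta)\ge2\alpha$. If $\gamma=0$ or $\delta\ge\log2$, then $W(\tau_\delta)\to2\alpha$.*

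*b) If $\gamma=\infty$ and $\delta>0$, then $W(\tau_\delta)\to\min\{1,\alpha/\rho(\delta)\}$.*

*c) We have $\liminf W(\hat t)\ge\min\{1,\sqrt{\alpha\gamma}\}$. In particular, $W(\hat t)\to1$ if $\gamma\ge1/\alpha$.*

*Proof.* The upper bounds follow from Theorem 3.1, Corollary 3.2 and $\tau_\delta\le\hat t$.

For a), fix $0<\beta<2\alpha$ and apply Lemma 6.5 a) with $x=t+\delta/n$. Here $(x-t)/\sigma=\delta/\sqrt{2nt}\to0$. On $\{\hat t\ge x\}$ we have $D(\tau_\delta)\ge D(t)\ge\beta$. Hence, for every $G\in\mathbb N$,
$$\liminf W(\tau_\delta)\ge\beta\,\mathbb P\Big[\frac\beta G\sum_{\ell=1}^G\Phi(Z_\ell)<\alpha\Big],$$
where $\Phi$ is the standard normal distribution function and the $Z_\ell$ are independent standard normal variables. By the law of large numbers, the probability tends to $1$ as $G\to\infty$. Now let $\beta\uparrow2\alpha$.

If $\gamma>0$, Lemma 6.5 b) shows in the same way that $\liminf W(\tau_\delta)\ge\beta$ for every $\beta\in(0,1]$ with $\beta(1-e^{-\delta-\beta/\gamma})<\alpha$. For $\gamma=\infty$, this and a) prove b). For $\delta=0$ the condition holds whenever $\beta^2<\alpha\gamma$, which proves c). □

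By a) and b), no fixed $\delta$ reduces the factor $2$, and $\log2$ is the smallest $\delta$ which attains this factor uniformly in $m$.

**Remark 3.4.** The worst case is unchanged if $C$ is required to be smooth. Indeed, for fixed $n$, $m$ and $K$, a rank-based level $\tau$ takes finitely many values. The indicator of $\{Y_0<\tau\}$ is continuous in $(\mathbf P_0,\dots,\mathbf P_n)$ unless a coordinate has ties or $Y_0$ equals one of these values. This exceptional set is null under every copula, so $\mathbb P[Y_0<\tau]$ is continuous under uniform convergence of $C$. Every copula is a uniform limit of polynomial copulae, namely of its Bernstein approximations.

## 4 The role of the polynomial degree

We now allow any $K=K(n)\in\mathbb N\cup\{\infty\}$. The variances due to ranking and to smoothing add up, which leads to the effective sample size
$$L:=(1/n+1/K)^{-1}.$$
It lies between $\min(n,K)/2$ and $\min(n,K)$.

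We also allow a safety margin of $c\ge0$ standard errors. With the variance-stabilizing transformation $v(t):=2\sqrt L\arcsin\sqrt t$, define $\hat t_c$ by
$$v(\hat t_c)=\big(v(\hat t)-c\big)_+.$$
Thus $\hat t_0=\hat t$, and $\hat t_c\approx\hat t-c\sqrt{\hat t(1-\hat t)/L}$ when $L\hat t$ is large. We write $z_q:=\Phi^{-1}(q)$.

**Theorem 4.1 (Critical degree).** *Let $n\to\infty$, and assume that $K/n\to\kappa\in[0,\infty]$, $m/\sqrt L\to\infty$ and $m/L\to0$.*

*a) If $\kappa\le1$, then for every fixed $c\ge0$,*
$$W(\hat t_c)\to\frac{\alpha}{\Phi(c)}.$$
*In particular, $W(\hat t)\to2\alpha$.*

*b) If $1<\kappa<\infty$ and $\alpha_\kappa:=\Phi(z_\alpha/\sqrt\kappa)$, then*
$$\max\{2\alpha,\alpha_\kappa\}\le\liminf W(\hat t)\le\limsup W(\hat t)\le2\alpha_\kappa.$$

*c) If $\kappa=\infty$, which includes the unsmoothed empirical copula, then*
$$\frac12\le\liminf W(\hat t)\le\limsup W(\hat t)\le\frac1{2(1-\alpha)}.$$

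*The upper bounds do not require $m/\sqrt L\to\infty$.*

Since $\alpha_\kappa=\alpha^{1/\kappa+o(1)}$ as $\alpha\to0$, no bound proportional to $\alpha$ is possible for any $\kappa>1$.

For the proof, put $a:=\lim\sqrt{L/n}$ and $b:=\lim\sqrt{L/K}$, so that $a^2+b^2=1$ and $a/b=\sqrt\kappa$. With independent standard normal variables $Z$ and $Z'$, define
$$\Lambda(q,d):=\mathbb P[Z\le z_q,\ bZ'-aZ\le d],\qquad\Psi(q,d):=\frac{\Lambda(q,d)}q\quad(q>0).\tag{7}$$
Then $\Lambda$ is a joint distribution function with one uniform and one standard normal margin. Therefore it is non-decreasing and $1$-Lipschitz in each argument, and continuous on $[0,1]\times[-\infty,\infty]$.

*Proof of Theorem 4.1.*

*Step 1: Lower bounds.* Let $t$ and $\sigma$ be as in Lemma 6.5 a), and define $x$ by $v(x)=v(t)+c$. Since $v'(t)=\sqrt{L/(t(1-t))}$, $t\to0$ and $Lt\to\infty$, we have $(x-t)/\sigma\to c$. On $\{\hat t\ge x\}$ it holds that $\hat t_c\ge t$. Thus, for all $\beta\in(0,1]$ and $G\in\mathbb N$,
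$$\liminf W(\hat t_c)\ge\beta\,\mathbb P\Big[\frac\beta G\sum_{\ell=1}^G\Phi\Big(\frac{c+aZ_\ell}b\Big)<\alpha\Big].$$
The summands have mean $\Phi(c)$. Letting $G\to\infty$ and then $\beta\uparrow\alpha/\Phi(c)$ gives the lower bound $\alpha/\Phi(c)$ for every $\kappa$. The choice $G=\beta=1$, $c=0$ gives $\alpha_\kappa$ in case b) and $1/2$ in case c).

*Step 2: A general upper bound for $\kappa<\infty$.* Take any sequence of copulae. Let $\mu$ be the distribution of $v(Y_0)$, and put $Q(y):=\mathbb P[v(\hat t)>y+c]$. Then
$$\pi:=\mathbb P[Y_0<\hat t_c]=\int Q\,d\mu.$$
Fix $\eta\in(0,1)$, let $t_n:=(mL)^{-1/2}$, and define $\mathcal S:=\{y\ge v(t_n):Q(y)\ge\eta\}$. Since $D(t_n)\le mt_n\to0$,
$$\int_{\mathcal S}Q\,d\mu\ge\pi-\eta-o(1).\tag{8}$$

By (2), every $y^*\in\mathcal S$ satisfies $y^*+c<v(\alpha+1/n)$. Hence $\mathcal S$ is bounded, and for large $n$ Lemma 6.3 applies at $x=v^{-1}(y^*+c)$. After division by $Q(y^*)\ge\eta$, it reads
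$$\int\Psi\big(Q(y^*),\,c+y^*-y\big)\,\mu(dy)\le\alpha+\varepsilon_n/\eta.\tag{9}$$

We use (9) at a single, suitably chosen point. Let $g$ be the function from Lemma 6.4, which is bounded on $[\eta,1]$. If $\mathcal S\neq\emptyset$, choose $y^*\in\mathcal S$ which maximizes $y-g(Q(y))$ over $\mathcal S$ up to an error of $1/n$. For every $y\in\mathcal S$ we then have
$$y^*-y\ge g(Q(y^*))-g(Q(y))-1/n.$$
The function $\Psi(Q(y^*),\cdot)$ is non-decreasing and Lipschitz with constant $1/\eta$. By Lemma 6.4, the integrand in (9) is therefore at least $\Psi(Q(y),c)-1/(n\eta)$ on $\mathcal S$. Consequently,
$$\int_{\mathcal S}\Psi(Q(y),c)\,\mu(dy)\le\alpha+o(1).\tag{10}$$
This also holds if $\mathcal S$ is empty.

*Step 3: Case a).* We claim that $\Psi(r,c)\ge r\,\Phi(c)$ for $0<r\le1$. The two normal variables in (7) have correlation $-a\ge-1/\sqrt2$. A bivariate standard normal distribution function is non-decreasing in the correlation [14], so it suffices to consider $a=b$.

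In that case $\Lambda(r,c)=\int_0^rT(u)\,du$ with $T(u):=\Phi(\sqrt2\,c+z_u)$. We have $T(0)=0$, and $T'(u)=\exp(-\sqrt2\,cz_u-c^2)$ is non-increasing. By concavity,
$$\Psi(r,c)=\int_0^1T(ru)\,du\ge r\int_0^1T(u)\,du=r\,\Phi(c).$$
Now (8) and (10) give $\limsup\pi\le\alpha/\Phi(c)+\eta$, and $\eta$ was arbitrary.

*Step 4: Case b).* Let $c=0$, and now put $T(u):=\Phi(\sqrt\kappa\,z_u)$. The derivative $T'(u)=\sqrt\kappa\exp(-(\kappa-1)z_u^2/2)$ is a decreasing function of $|u-1/2|$. Hence $T$ is convex on $[0,1/2]$, and $T'(r/2+s)\ge T'(r/2-s)$ for $0\le s<r/2\le1/2$. The latter property implies
$$\Psi(r,0)=\frac1r\int_0^{r/2}\big(T(r/2+s)+T(r/2-s)\big)\,ds\ge T(r/2).$$
Jensen's inequality, applied to $Q\mathbb 1_{\mathcal S}/2$, and (10) yield
$$T\Big(\frac12\int_{\mathcal S}Q\,d\mu\Big)\le\alpha+o(1).$$
Since $T^{-1}(\alpha)=\alpha_\kappa$, we conclude from (8) that $\limsup\pi\le2\alpha_\kappa$.

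*Step 5: Case c).* Here $a=1$ and $b=0$, so $\Lambda(q,d)\ge q-\Phi(-d)$. For $x\in[t_n,1-t_n]$, Lemma 6.3 gives
$$(1-\alpha)\,\mathbb P[\hat t>x]\le\mathbb E\big[\Phi(v(Y_0)-v(x))\big]+\varepsilon_n.$$
Integrate with respect to $dD(x)$. The excluded values of $x$ have mass at most $(m+1)t_n\to0$, and $\mathbb E[\Phi(v(Y_0)-v(Y_1))]=1/2$ by symmetry. Thus $(1-\alpha)\,\mathbb P[Y_0<\hat t]\le1/2+o(1)$, uniformly in $C$. □

**Remark 4.2.** The order $\sqrt L$ in Theorem 4.1 cannot be lowered, for a routine reason. Let $D_n$ and $E_{n,j}$ be the empirical distribution functions of $(Y_i)_{1\le i\le n}$ and $(P_{i,j})_{1\le i\le n}$. Replacing $S_j/K$ by $E_{n,j}(t)$ in (1) produces $D_n(t)$, so
$$|\hat D(t)-D_n(t)|\le\sum_{j=1}^m\big(\mathbb E^*|S_j/K-E_{n,j}(t)|+1/n\big).$$
A Kolmogorov distance has mean $O(n^{-1/2})$, whence $\mathbb E\|\hat D-D\|_\infty=O(m/\sqrt L)$ uniformly in $C$. Since $|D(\hat t)-\alpha|\le\|\hat D-D\|_\infty$, we get $W(\hat t)\to\alpha$ if $m=o(\sqrt L)$.

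## 5 Discussion

Table 1 evaluates our results for the uncorrected test at the customary level.

| Degree | Number of hypotheses | Limit points of $W(\hat t)$ |
|---|---|---|
| $K\to\infty$ | $m\ll\sqrt L$ | $0.05$ |
| $K\le n$ | $\sqrt K\ll m\ll K$ | $0.10$ |
| $K=4n$ | $\sqrt n\ll m\ll n$ | in $[0.205,\,0.411]$ |
| $K\gg n$, or no smoothing | $\sqrt n\ll m\ll n$ | in $[0.500,\,0.527]$ |
| $K=n$ | $m\ge20n$, $\log m=o(n)$ | $1$ |

Table 1: Asymptotic worst-case FWER for $\alpha=0.05$.

The degrees $K=n$ and $K\gg n$ give the same first-order limit at a fixed smooth copula, but their worst cases differ greatly. This supports the degree chosen in the simulations of [9] over the degrees required by the limit theory there.

The results also yield two ways of meeting a prescribed level $\alpha_0<1/2$ over all copulae. By (6), the local level $\tau_{\log2}$ with $K=n$ and nominal level $(\alpha_0-(1-\alpha_0)/\sqrt n)/2$ does so in finite samples and in every dimension, provided that this nominal level is positive. The resulting test rejects nothing if $\hat t\le(\log2)/n$, so for very large $m$ it is useful only under strong dependence. If $K\le n$ and $m=o(K)$, the local level $\hat t_c$ with nominal level $\alpha_0\Phi(c)$ meets $\alpha_0$ asymptotically. For $c=2$, this reduces the nominal level by about $2.3$ percent of its value.

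Some questions remain open. For the uncorrected test, we have determined the asymptotic worst case only up to a constant factor when $\kappa>1$, and when $K=n$ and $m/n$ has a finite positive limit. We do not know whether the remainder in Theorem 3.1 can be removed. Finally, the proofs use equal local levels, and they do not cover the data-dependent weights in Algorithm 4.1 of [9].

## 6 Appendix

Lemmas 6.1 and 6.2 serve Theorem 3.1, and Lemmas 6.3 and 6.4 serve the upper bounds in Theorem 4.1. Lemma 6.5 constructs the copulae behind all lower bounds.

**Lemma 6.1.** *Let $0<x<x+\delta/n\le1$, $S\sim\mathrm{Bin}(n,x+\delta/n)$ and $N\sim\mathrm{Bin}(n-1,x)$. Then, for $0\le k\le n-1$,*
$$\mathbb P[S>k]\ge\mathbb P[N>k]+(1-e^{-\delta})\,\mathbb P[N=k].$$

*Proof.* Put $f(u):=\mathbb P[\mathrm{Bin}(n,u)>k]$. Then $f(x)=\mathbb P[N>k]+x\,\mathbb P[N=k]$. For $u\ge x$,
$$f'(u)=n\binom{n-1}ku^k(1-u)^{n-1-k}\ge n\Big(\frac{1-u}{1-x}\Big)^{n-1}\mathbb P[N=k].$$
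Integration gives
$$f(x+\delta/n)-f(x)\ge(1-x)\Big(1-\Big(1-\frac{\delta}{n(1-x)}\Big)^n\Big)\mathbb P[N=k]\ge(1-x)(1-e^{-\delta})\,\mathbb P[N=k].$$
Finally, $x+(1-x)(1-e^{-\delta})\ge1-e^{-\delta}$. □

**Lemma 6.2.** *Let $\psi(\mathbf P_0;\mathbf P_1,\dots,\mathbf P_n)\in\{0,1\}$ be symmetric in its last $n$ arguments and have mean $\pi$. With further independent copies $\mathbf P_2',\dots,\mathbf P_n'$,*
$$\mathbb E\big[\psi(\mathbf P_0;\mathbf P_1,\mathbf P_2,\dots,\mathbf P_n)\,\psi(\mathbf P_1;\mathbf P_0,\mathbf P_2',\dots,\mathbf P_n')\big]\ge\pi^2-\frac{\pi(1-\pi)}{\sqrt n}.$$

*Proof.* We use the Hoeffding decomposition [4]. Write
$$k(\mathbf P_0,\mathbf P_1):=\mathbb E[\psi\mid\mathbf P_0,\mathbf P_1]=\pi+f_0(\mathbf P_0)+f_1(\mathbf P_1)+f_2(\mathbf P_0,\mathbf P_1),$$
where $f_0$ and $f_1$ are centered, and $f_2$ is centered in each argument separately. By symmetry, $f_0(\mathbf P_0)$, $f_1(\mathbf P_i)$ and $f_2(\mathbf P_0,\mathbf P_i)$, $1\le i\le n$, are mutually orthogonal components of $\psi-\pi$. In terms of $L^2$-norms, Bessel's inequality gives
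$$\|f_0\|^2+n\|f_1\|^2+n\|f_2\|^2\le\pi(1-\pi).$$
The two factors in the assertion are conditionally independent given $(\mathbf P_0,\mathbf P_1)$. Hence the expectation equals
$$\begin{aligned}\mathbb E[k(\mathbf P_0,\mathbf P_1)k(\mathbf P_1,\mathbf P_0)]&=\pi^2+2\,\mathbb E[f_0(\mathbf P_0)f_1(\mathbf P_0)]+\mathbb E[f_2(\mathbf P_0,\mathbf P_1)f_2(\mathbf P_1,\mathbf P_0)]\\&\ge\pi^2-2\|f_0\|\|f_1\|-\|f_2\|^2\\&\ge\pi^2-n^{-1/2}\big(\|f_0\|^2+n\|f_1\|^2+n\|f_2\|^2\big).\end{aligned}$$
Combining the last two displays proves the lemma. □

**Lemma 6.3.** *Let $K/n\to\kappa\in[0,\infty]$ and $m/L\to0$, and put $t_n:=(mL)^{-1/2}$. There is a sequence $\varepsilon_n\to0$ such that, for all copulae and all $x\in[t_n,1-t_n]$, the probability $q(x):=\mathbb P[\hat t>x]$ satisfies*
$$\mathbb E\big[\Lambda\big(q(x),\,v(x)-v(Y_0)\big)\big]\le\alpha\,q(x)+\varepsilon_n.$$

*Proof.* Let $S\sim\mathrm{Bin}(K,x)$ be independent of the data. By (2), (3) and the symmetry of $\hat t$,
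$$\alpha\,q(x)\ge\mathbb P\big[\hat t>x,\ (N_1+1)/n\le S/K\big].\tag{11}$$
For a point $\mathbf p$ with smallest coordinate $y$, put $q(x\mid\mathbf p):=\mathbb P[\hat t>x\mid\mathbf P_1=\mathbf p]$. We claim that
$$\mathbb P\big[\hat t>x,\ (N_1+1)/n\le S/K\ \big|\ \mathbf P_1=\mathbf p\big]\ge\Lambda\big(q(x\mid\mathbf p),\,v(x)-v(y)\big)-o(1),\tag{12}$$
uniformly over all copulae and all $x,\mathbf p$ with $x,y\in[t_n,1-t_n]$.

Suppose that (12) fails by a fixed amount along some sequence. Conditionally on $\mathbf P_1=\mathbf p$, define
$$I_n:=\mathbb 1\{\hat t>x\},\quad\xi_n:=v(y)-v\Big(\frac{N_1+1}n\Big),\quad\zeta_n:=v(x)-v\Big(\frac SK\Big),\quad d_n:=v(x)-v(y).$$
The event in (12) is $\{I_n=1,\ \zeta_n-\xi_n\le d_n\}$, and $\zeta_n$ is independent of $(I_n,\xi_n)$. Since $Lt_n\to\infty$, the binomial central limit theorem and the delta method give $\xi_n\xrightarrow{d}\mathcal N(0,a^2)$ and $\zeta_n\xrightarrow{d}\mathcal N(0,b^2)$.

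Along a subsequence, $d_n\to d\in[-\infty,\infty]$ and $(I_n,\xi_n,\zeta_n)\xrightarrow{d}(I,\xi,\zeta)$, with $\zeta$ independent of $(I,\xi)$. The difference $\zeta-\xi$ is standard normal and has no atoms. Therefore the left side of (12) converges to $\mathbb E[I\chi(\xi)]$, where $\chi(s):=\mathbb P[\zeta\le d+s]$.

Put $q:=\mathbb E[I]$. The integral of a random variable over an event of probability $q$ is at least the integral of its quantile function over $(0,q)$. As $\chi$ is non-decreasing, this yields
$$\mathbb E[I\chi(\xi)]\ge\int_0^q\chi(az_u)\,du=\Lambda(q,d).$$
By the continuity of $\Lambda$, this contradicts the choice of the sequence. Hence (12) holds.

The variables $q(x\mid\mathbf P_i)-q(x)$, $1\le i\le n$, are orthogonal components of $\mathbb 1\{\hat t>x\}-q(x)$. By Bessel's inequality, $\mathbb E|q(x\mid\mathbf P_1)-q(x)|\le1/(2\sqrt n)$. Moreover, $\mathbb P[Y_1\notin[t_n,1-t_n]]\le(m+1)t_n\to0$. It remains to integrate (12) over $\mathbf p$, to use the Lipschitz property of $\Lambda$, and to apply (11). □

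The next lemma uses the single-crossing construction known from the theory of incentives; cf. [10].

**Lemma 6.4.** *Let $b>0$ and $c\in\mathbb R$. There is a continuous function $g:(0,1]\to\mathbb R$ such that*
$$\Psi\big(q,\,c+g(q)-g(r)\big)\ge\Psi(r,c)\qquad\text{for all }q,r\in(0,1].$$

*Proof.* If $a=0$, then $\Psi(q,d)=\Phi(d)$ and we take $g=0$. Let $a>0$, and write $\varphi:=\Phi'$. We have
$$\Psi(q,d)=\frac1q\int_{-\infty}^{z_q}\Phi\Big(\frac{d+az}b\Big)\varphi(z)\,dz.$$
Differentiation, followed by an integration by parts in the first formula, gives
$$\partial_q\Psi=\frac a{bq^2}\int_{-\infty}^{z_q}\varphi\Big(\frac{d+az}b\Big)\Phi(z)\,dz,\qquad\partial_d\Psi=\frac1{bq}\int_{-\infty}^{z_q}\varphi\Big(\frac{d+az}b\Big)\varphi(z)\,dz.$$
The ratio $\Theta(q,d):=\partial_q\Psi/\partial_d\Psi$ is positive and extends continuously to $(0,1]\times\mathbb R$. It equals $a/q$ times the mean of $\Phi(z)/\varphi(z)$ under the probability density proportional to
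$$e^{-adz/b^2}\,e^{-z^2/(2b^2)}\,\mathbb 1\{z\le z_q\}.$$
This family of distributions is stochastically decreasing in $d$, and $\Phi(z)/\varphi(z)=\int_0^\infty e^{zs-s^2/2}ds$ is increasing in $z$. Hence $\Theta(q,\cdot)$ is non-increasing.

Define the decreasing function $g(q):=\int_q^1\Theta(u,c)\,du$. Fix $r$ and put $d(q):=c+g(q)-g(r)$. Then
$$\frac{\mathrm d}{\mathrm dq}\Psi(q,d(q))=\partial_d\Psi(q,d(q))\,\big(\Theta(q,d(q))-\Theta(q,c)\big).$$
For $q<r$ we have $d(q)>c$, so the derivative is non-positive. For $q>r$ it is non-negative. The minimum is therefore attained at $q=r$, where the value is $\Psi(r,c)$. □

**Lemma 6.5.** *Let $L\to\infty$, $K/n\to\kappa\in[0,\infty]$, $m/\sqrt L\to\infty$ and $\log m=o(L)$. Fix $\beta\in(0,1]$.*

*a) Put $t:=\max\{\sqrt L/m,\,L^{-1/2}\}$ and $\sigma:=\sqrt{t/L}$, so that $t\to0$ and $Lt\to\infty$. For every $G\in\mathbb N$ there is a sequence of copulae with $D(t)\ge\beta$ for large $n$ and with the following property. If $(x-t)/\sigma\to c\in[0,\infty)$, then*
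$$\liminf\mathbb P[\hat t\ge x]\ge\mathbb P\Big[\frac\beta G\sum_{\ell=1}^G\Phi\Big(\frac{c+aZ_\ell}b\Big)<\alpha\Big].$$
*Here the $Z_\ell$ are independent standard normal variables, and $\Phi(s/0):=\mathbb 1\{s>0\}$.*

*b) Let $K=n$, $m/n\to\gamma\in(0,\infty]$, $\delta\ge0$ and $\beta(1-e^{-\delta-\beta/\gamma})<\alpha$. Then there is a sequence of copulae with $D(\beta/m)\ge\beta$ and $\mathbb P[\hat t\ge\beta/m+\delta/n]\to1$.*

*Proof.* Both parts use the same construction. Put $w:=\beta/m$, let $t\in[w,1)$, and consider the window $\mathcal W:=(t-w,t]$. Divide the coordinates into $G$ groups whose sizes differ by at most one, and let $\ell(j)$ be the group of $j$. Take the following independent random variables:

- $U$ is uniform on $\mathcal W$;
- $V_1,\dots,V_G$ are uniform on $[0,1]\setminus\mathcal W$;
- $\iota$ takes each of the values $1,\dots,m$ with probability $w$, and the value $0$ with probability $1-\beta$.

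Set $P_j:=U$ if $\iota=j$, and $P_j:=V_{\ell(j)}$ otherwise. Each $P_j$ is uniform on $[0,1]$, so the distribution function of $\mathbf 1-\mathbf P$ is a copula. It satisfies $D(t)\ge\mathbb P[\iota\ne0]=\beta$.

In a sample of size $n$, let $M_j:=\#\{k:\iota_k=j\}\sim\mathrm{Bin}(n,w)$. If $j\ne\iota_i$, then $R_{i,j}+M_j$ is at least the rank of $V_{i,\ell(j)}$ among $V_{1,\ell(j)},\dots,V_{n,\ell(j)}$. Hence the proportion of indices $i$ with $R_{i,j}/n\le S_j/K$ for some $j\ne\iota_i$ is at most
$$G\big(\max_jS_j/K+\max_jM_j/n\big).$$
By Hoeffding's bound [5], a centered binomial proportion based on $N$ trials has moment generating function at most $s\mapsto e^{s^2/(8N)}$. The maximum of $m$ such variables therefore has mean at most $\sqrt{\log m/(2N)}$. For $S_j\sim\mathrm{Bin}(K,x)$, the last display thus has mean at most
$$G\Big(x+w+\sqrt{\frac{\log m}{2K}}+\sqrt{\frac{\log m}{2n}}\Big).$$
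Consequently, (1) implies for every sequence $x\to0$ that
$$\hat D(x)\le\frac1n\sum_{i:\,\iota_i\ne0}\mathbb P^*\Big[\frac{R_{i,\iota_i}}n\le\frac{S_1}K\Big]+o_{\mathbb P}(1).\tag{13}$$

a) For the stated $t$ we have $w/\sigma\le\sqrt t\to0$, $\sigma/t\to0$ and $x/t\to1$. The counts $A_\ell:=\#\{k:V_{k,\ell}\le t-w\}$ are independent and binomial. Their success probability $(t-w)/(1-w)$ differs from $t$ by at most $w=o(\sigma)$. By the central limit theorem,
$$\xi_\ell:=\frac{t-A_\ell/n}\sigma\xrightarrow{d}aZ_\ell\ \text{ jointly in }\ell,\qquad\zeta:=\frac{x-S_1/K}\sigma\xrightarrow{d}\mathcal N(0,b^2).$$

If $\iota_i=j$, then $R_{i,j}\ge A_{\ell(j)}-(M_j-1)$. Given $\iota_i=j$, the mean of $M_j-1$ is $(n-1)w$. Put $\epsilon:=\sqrt{w/\sigma}\to0$. By Markov's inequality, the expected proportion of indices $i$ with $\iota_i\neq0$ and $M_{\iota_i}-1>n\epsilon\sigma$ is at most $\epsilon$. For all other $i$ with $\iota_i\ne0$, the event in (13) implies $\zeta\le(x-t)/\sigma+\epsilon+\xi_{\ell(\iota_i)}$.

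For each $\ell$, the proportion of indices $i$ with $\iota_i$ in group $\ell$ tends to $\beta/G$ in probability. Thus
$$\hat D(x)\le\frac\beta G\sum_{\ell=1}^G\mathbb P^*\Big[\zeta\le\frac{x-t}\sigma+\epsilon+\xi_\ell\Big]+o_{\mathbb P}(1).$$
The right side converges in distribution to $\beta G^{-1}\sum_\ell\Phi((c+aZ_\ell)/b)$. For $b=0$ this uses that $a=1$, so that $c+aZ_\ell\ne0$ almost surely. The portmanteau theorem and (2) prove the assertion.

b) Use the construction with $G=1$ and $t=w$, and put $x:=w+\delta/n$. Every rank is at least $1$, so (13) gives
$$\hat D(x)\le\frac{\#\{i:\iota_i\ne0\}}n\big(1-(1-x)^n\big)+o_{\mathbb P}(1).$$
The right side converges in probability to $\beta(1-e^{-\delta-\beta/\gamma})<\alpha$, and (2) completes the proof. □
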